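# A short proof of the risk bound for ν-support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart showed that a ν-support vector machine (ν-SVM) with a universal kernel has risk at most $\nu-\mathcal R_P+\varepsilon$, up to an exponentially small probability, whenever $\nu$ exceeds twice the Bayes risk $\mathcal R_P$. We give a proof of about one page. The solution is divided by its margin and clipped to $[-1,1]$. The loss then becomes affine and the offset needs no estimate, so that Hoeffding's inequality and the Arzelà–Ascoli theorem suffice. The argument also gives an exponent in the tail bound that does not depend on the kernel.

## 1 Introduction

The ν-SVM of Schölkopf et al. [6] is governed by a parameter $\nu\in(0,1]$. The main theorem of Steinwart [8] bounds its risk in terms of $\nu$ and the Bayes risk, and shows that $\nu$ should be taken slightly above twice the latter. The proof there divides the input space by noise level, passes to compact subsets, cuts these into small cells, and estimates the slack variables in each cell by a series of case distinctions. In this work we prove the theorem without any of these steps.

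We first fix the notation. Let $X\subset\mathbb R^d$ be compact, $Y:=\{-1,1\}$, and let $P$ be a Borel probability measure on $X\times Y$ with marginal $P_X$. A *training set* $T=((x_1,y_1),\dots,(x_n,y_n))$ is drawn from $P^n$. We write $\Pr_*$ for the inner measure of $P^n$. Lower bounds on $\Pr_*$ also hold for the outer measure used in [8]. The *risk* of a measurable $f:X\to Y$ is $\mathcal R_P(f):=P(f(x)\ne y)$, and the *Bayes risk* $\mathcal R_P$ is its infimum over all such $f$.

For measurable $g:X\to[-1,1]$ we put

$$L_P(g):=\int\big(1-yg(x)\big)\,P(dx,dy),\qquad L_T(g):=\frac1n\sum_{i=1}^n\big(1-y_ig(x_i)\big).$$

Both expressions are affine in $g$, and $L_P(f)=2\mathcal R_P(f)$ if $f$ takes values in $Y$. With $\eta(x):=P(y=1|x)-P(y=-1|x)$ we have $L_P(g)=1-\int\eta g\,dP_X$. This is minimized by $f^*:=\operatorname{sign}\eta$, where $\operatorname{sign}0:=1$. Since $f^*$ takes values in $Y$, it follows that

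$$L_P(g)\ \ge\ L_P(f^*)\ =\ 2\mathcal R_P\qquad\text{for all measurable } g:X\to[-1,1].\tag{1}$$

**Definition 1** (cf. [7]) *Let $H$ be a real Hilbert space and $\Phi:X\to H$ a map. The kernel $k(x,x'):=\langle\Phi(x),\Phi(x')\rangle$ is* universal *if it is continuous and the functions $\langle u,\Phi(\cdot)\rangle$, $u\in H$, form a dense subset of $(C(X),\|\cdot\|_\infty)$.*

Given $T$ and $\nu\in(0,1]$, the ν-SVM solves the following problem in $w\in H$, $b\in\mathbb R$, $\rho\ge0$ and $\xi\in[0,\infty)^n$:

$$\begin{array}{ll}\text{minimize}& F_T(w,b,\rho,\xi):=\|w\|^2-\nu\rho+\dfrac1n\displaystyle\sum_{i=1}^n\xi_i\\[2mm] \text{subject to}& y_i\big(\langle w,\Phi(x_i)\rangle+b\big)\ge\rho-\xi_i,\qquad i=1,\dots,n.\end{array}\tag{2}$$

The *decision function* of a solution is $\operatorname{sign}(\langle w,\Phi(\cdot)\rangle+b)$. We denote by $\mathcal D_T$ the set of decision functions of all solutions.

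Let $m_T$ be the number of samples in the smaller class. The dual of the convex quadratic program (2) is feasible, and hence (2) has a solution, if and only if $\nu\le2m_T/n$ (cf. [1], [3]). The variant *without offset*, in which $b=0$ is prescribed, always has a feasible dual and hence a solution. These facts are not needed for the main theorem.

The closest earlier work is [8] itself, and we know of no other proof of its theorem. We keep two of its ideas: comparing the solution with a multiple of an almost optimal function, and deducing a bound on $\|w\|/\rho$ (cf. [8, Lem. 5 and 6]). The other ingredients are also known. Division by $\rho$ links the ν-SVM to the standard SVM in [6] and [1]. Clipping is used in the analysis of standard SVMs in [2] and [10]. The first inequality in (6) below is Zhang's inequality for the hinge loss [11]. Combining such an inequality with a finite net and Hoeffding's inequality is a usual route to consistency (cf. [9]). Kanamori, Takeda and Suzuki [5] use surrogate losses to prove consistency for relatives of (2) in which a bound on $\|w\|$ is imposed as a constraint.

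Our contribution is to combine these ideas so that the single inequality (5) supplies everything needed about the solution. The proof of the main theorem uses no dual problem, no population version of (2) and no bound on $b$. It takes no result from the papers just mentioned.

## 2 Results

The first result is the main theorem of [8]. We state it for all solutions of (2) at once.

**Theorem 1** *Let $k$ be a universal kernel on a compact set $X\subset\mathbb R^d$, let $P$ be a Borel probability measure on $X\times Y$, and let $2\mathcal R_P<\nu\le1$ and $\varepsilon>0$. Then there is a $c>0$ such that, for every $n\ge1$,*

$$\Pr{}_*\big(\{T:\ \mathcal R_P(f)\le\nu-\mathcal R_P+\varepsilon\ \text{ for all } f\in\mathcal D_T\}\big)\ \ge\ 1-e^{-cn}.$$

In [8] the existence of a solution is taken for granted, and Theorem 1 imposes no condition on training sets for which there is none. To obtain a classifier that is always defined, let $f_T$ be any element of $\mathcal D_T$ if this set is nonempty, and otherwise a constant equal to a majority label of $T$. The same proof covers this classifier and the one without offset, and it gives an explicit exponent.

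**Theorem 2** *Under the assumptions of Theorem 1 there is a constant $C$ such that, for every $n\ge1$,*

$$\Pr{}_*\big(\{T:\ \mathcal R_P(f_T)\le\nu-\mathcal R_P+\varepsilon\}\big)\ \ge\ 1-C\exp\Big(-\frac{n}{18}\min\{\varepsilon,\nu-2\mathcal R_P\}^2\Big).$$

*This also holds if $f_T$ is the decision function of any solution of the problem without offset.*

The rule for choosing $\nu$ given in [8, Cor. 1] follows.

**Corollary 1** *Let $X$, $k$ and $P$ be as above, let $\mathcal R_P<\mathcal R\le1/2$, and put $\nu:=2\mathcal R$. If $T_n$ consists of the first $n$ terms of an i.i.d. sequence with law $P$, then for both classifiers of Theorem 2, almost surely,*

$$\limsup_{n\to\infty}\mathcal R_P(f_{T_n})\ \le\ \mathcal R_P+2(\mathcal R-\mathcal R_P).$$

No classifier that is defined on *all* training sets can satisfy a bound of the form $1-e^{-cn}$ for all $n\ge1$ in this generality. Indeed, let $X$ have three points and $\nu=\varepsilon=1/10$. There are six training sets of length one and eight maps $X\to Y$, so some map is never returned when $n=1$. If $P$ is uniform on the graph of this map, then $\mathcal R_P=0$, while $\mathcal R_P(f_T)\ge1/3>\nu+\varepsilon$ for every $T$ of length one. Thus [8, Thm. 1] has to be read as a statement about solutions, as in Theorem 1, or with a constant factor, as in Theorem 2. The version without offset [8, Thm. 2] requires the factor.

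## 3 Conclusions

The proof below explains the value $\nu-\mathcal R_P$. After normalization and clipping, a solution has empirical loss at most $\nu$. It is also the midpoint of its own decision function $f$ and another function with values in $[-1,1]$. The first contributes $\mathcal R_P(f)$ to its true loss, and the second contributes at least $\mathcal R_P$.

In Theorem 2 the kernel affects only the factor $C$, whereas the exponent obtained in [8, Lem. 3] involves a covering number of $X$ in the kernel metric. All arguments remain valid for an arbitrary compact metric space $X$.

## 4 Proofs of the theorems

We write $[s]:=\max\{-1,\min\{1,s\}\}$. This map is odd, nondecreasing and 1-Lipschitz, it preserves signs, and $[s]\ge s$ for $s\le1$. For $r>0$ let

$$G_r:=\big\{\,[\langle v,\Phi(\cdot)\rangle+\beta]\ :\ \|v\|\le r,\ \beta\in\mathbb R\,\big\}.$$

We also recall Hoeffding's inequality [4]. Applied to the variables $1-y_ig(x_i)\in[0,2]$, it states that for every fixed measurable $g:X\to[-1,1]$, every $\tau>0$ and either choice of sign,

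$$P^n\big(\pm(L_T(g)-L_P(g))>\tau\big)\ \le\ e^{-\tau^2n/2}.\tag{3}$$

**Proof of Theorem 1:** Let $\tau:=\frac13\min\{\varepsilon,\nu-2\mathcal R_P\}$. Lemma 1 below gives a function $h=\langle u,\Phi(\cdot)\rangle$ with $|h|\le1$ and $L_P(h)\le2\mathcal R_P+\tau\le\nu-2\tau$. Fix $r>0$ with $\|u\|\le\tau r$. By (3) and Lemma 2 there is a constant $C$ such that

$$L_T(h)\le\nu-\tau\qquad\text{and}\qquad L_P(g)\le L_T(g)+\varepsilon\ \text{ for all } g\in G_r\tag{4}$$

hold on a measurable set of probability at least $1-Ce^{-\tau^2n/2}$. Let $T$ satisfy (4), and let $(w,b,\rho,\xi)$ be a solution of (2) with decision function $f$.

Put $t:=1/(2\tau r^2)$. The point $(tu,0,t,\xi')$ with $\xi_i':=t(1-y_ih(x_i))$ is feasible. Hence

$$F_T(w,b,\rho,\xi)\ \le\ t^2\|u\|^2-t\big(\nu-L_T(h)\big)\ \le\ t^2\tau^2r^2-t\tau\ =\ -\frac1{4r^2},$$

that is,

$$\|w\|^2+\frac1{4r^2}+\frac1n\sum_{i=1}^n\xi_i\ \le\ \nu\rho.\tag{5}$$

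This shows that $\rho>0$ and $\|w\|/r\le\|w\|^2+\frac1{4r^2}\le\rho$. Therefore

$$g:=\Big[\frac{\langle w,\Phi(\cdot)\rangle+b}{\rho}\Big]$$

belongs to $G_r$. The constraints give $y_ig(x_i)\ge[1-\xi_i/\rho]\ge1-\xi_i/\rho$, so (5) also shows that $L_T(g)\le\nu$.

Since $f=\operatorname{sign}g$, we have $|2g-f|=\big|2|g|-1\big|\le1$. Thus (1) applies to $2g-f$, and together with (4) it yields

$$\mathcal R_P(f)+\mathcal R_P\ \le\ \tfrac12L_P(f)+\tfrac12L_P(2g-f)\ =\ L_P(g)\ \le\ L_T(g)+\varepsilon\ \le\ \nu+\varepsilon.\tag{6}$$

This is the asserted risk bound.

It remains to remove the factor $C$. Write the inner probability in the theorem as $1-q_n$. We have shown that $\limsup_n q_n^{1/n}\le e^{-\tau^2/2}<1$. Moreover, $q_n<1$ for every $n$. Indeed, with positive probability all labels have a common value $y$. In that case $(0,y\rho,\rho,0)$ is feasible with value $-\nu\rho$ for every $\rho\ge0$, so $\mathcal D_T=\emptyset$. Consequently $\sup_nq_n^{1/n}\le e^{-c}$ for some $c>0$. ◀

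**Proof of Theorem 2:** Since $\tau^2/2=\min\{\varepsilon,\nu-2\mathcal R_P\}^2/18$, it suffices to prove the risk bound for every $T$ satisfying (4). For solutions of (2) this was done above. The comparison point has offset $0$, so the same argument applies to the problem without offset. Finally, if (2) has no solution, the constant $f_T$ belongs to $G_r$ and $L_T(f_T)=2m_T/n<\nu$. Hence (6) holds with $f=g=f_T$. ◀

**Proof of Corollary 1:** The failure probabilities in Theorem 2 are summable in $n$. Apply the Borel–Cantelli lemma for $\varepsilon=1,\frac12,\frac13,\dots$ and note that $\nu-\mathcal R_P=\mathcal R_P+2(\mathcal R-\mathcal R_P)$. ◀

## 5 Proofs of the lemmas

We now supply the two facts used for (4). Both are standard in kind, and neither involves the problem (2). The first provides the comparison function.

**Lemma 1** *Let $k$ be universal and $\tau>0$. Then there is a $u\in H$ such that $h:=\langle u,\Phi(\cdot)\rangle$ satisfies $|h|\le1$ and $L_P(h)\le2\mathcal R_P+\tau$.*

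**Proof:** Let $\delta:=\min\{1,\tau/3\}$. As $C(X)$ is dense in $L_1(P_X)$, there is a continuous $\varphi$ with $\|\varphi-f^*\|_{L_1(P_X)}\le\delta$. Replacing $\varphi$ by $[\varphi]$, we may assume $|\varphi|\le1$. Universality gives an $h=\langle u,\Phi(\cdot)\rangle$ with $\|h-(1-\delta)\varphi\|_\infty\le\delta$. Then $|h|\le1$, and by (1),

$$L_P(h)-2\mathcal R_P\ =\ L_P(h)-L_P(f^*)\ \le\ \|h-f^*\|_{L_1(P_X)}\ \le\ 3\delta\ \le\ \tau.\quad◀$$

The second makes (3) uniform over $G_r$. Because of the clipping, the unrestricted offset causes no difficulty.

**Lemma 2** *Let $k$ be continuous and $r,\tau>0$. Then there is an $N$ such that, for every $n\ge1$, on a measurable set of probability at least $1-Ne^{-\tau^2n/2}$ we have*

$$L_P(g)\le L_T(g)+3\tau\qquad\text{for all } g\in G_r.$$

**Proof:** Every $g\in G_r$ satisfies $|g|\le1$ and

$$|g(x)-g(x')|^2\ \le\ r^2\|\Phi(x)-\Phi(x')\|^2\ =\ r^2\big(k(x,x)-2k(x,x')+k(x',x')\big).$$

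Hence $G_r$ is bounded and equicontinuous, and by the Arzelà–Ascoli theorem it is totally bounded in $C(X)$. Choose $g_1,\dots,g_N\in G_r$ such that each $g\in G_r$ satisfies $\|g-g_j\|_\infty\le\tau$ for some $j$. By (3), with probability at least $1-Ne^{-\tau^2n/2}$ we have $L_P(g_j)\le L_T(g_j)+\tau$ for all $j$. In this case every $g\in G_r$ and its approximant $g_j$ satisfy

$$L_P(g)\ \le\ L_P(g_j)+\tau\ \le\ L_T(g_j)+2\tau\ \le\ L_T(g)+3\tau.\quad◀$$
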